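# Private Federated Learning with Curious Users: The Limits of Markov Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden-state analyses of federated learning treat training as a chain of Markov kernels and assume that only the last state is observed. However, each participant is sent an intermediate state. We determine what this costs when $c$ of the $n$ users pool what they receive. We consider all one-pass protocols with $T$ equal batches in secret random order, whose kernels ignore user identities and whose only memory is the state sent to users. Suppose that $\varepsilon\in(0,1]$ is fixed, $T$ and $1/\delta$ are polynomial in $n$, $\delta\le 1/(100n)$, and $2\le c\le n/2$. We prove that the optimal excess population risk under $(\varepsilon,\delta)$-differential privacy, for the quadratic loss on the $d$-dimensional unit ball, is**

$$\Theta\left(\min\left\{1,\ \frac1n+\frac{d\,\min\{T,\ c/\sqrt\delta\}}{n^2\log n}\right\}\right).$$

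**The upper bound extends to all smooth, strongly convex, Lipschitz losses. Against one curious user, the privacy term is only $O(d\log n/n^2)$. The converse applies a tracing attack to the Doob martingale of the output at many time scales.**

## I. Introduction

In federated learning (FL), an aggregator sends the current model to a batch of users, collects their updates, and moves on to the next batch. Asoodeh, Chen, Calmon, and Özgür [1] studied a private version in which $n$ users are visited once, in $T$ random batches, and only the final model is published. They represented each round by a Markov kernel and bounded the differential privacy (DP) parameters through contraction coefficients. With constant noise and $\delta\ll1/n$, their bounds give a privacy cost of order $dT/n^2$ in excess risk (see Section IV). A central curator pays about $d/n^2$. Can better kernels or a better analysis remove the factor $T$?

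We show that the answer depends on how many participants are curious. The guarantee in [1] concerns an outside observer, but a participant also sees the model on which she computes her gradient. Suppose that $c$ users follow the protocol and pool these models. They have no control over when they are called, and they do not know where anyone else is placed.

For $c\le1$, the factor $T$ can be removed. For $c\ge2$, it can be reduced to

$$T_*:=\min\{T,\ c/\sqrt\delta\} \tag{1}$$

and, apart from a logarithm that we also determine, no further. The restrictions on the parameters are given in Theorem 1 and in (4). The converse holds for arbitrary kernels and state spaces, provided that the kernels ignore user identities and the aggregator keeps no secret memory. In the regime (4), two curious users cost as much as publishing every state once $\delta\le4/T^2$.

Privacy amplification by iteration originates in [2]. It was developed for shuffled data in [3, 4] and for long runs in [5], and it was used to obtain optimal rates in [6]. These last-iterate guarantees concern an observer of one state. The negative results in [7, 8] concern noisy SGD with specially designed losses. Ours concerns all kernels, with the quadratic loss.

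The closest earlier work is on pan-privacy [9], where an intruder reads the state of a streaming algorithm. Amin, Joseph, and Mao [10] proved that pure pan-privacy against multiple intrusions is equivalent to sequentially interactive local privacy. Their intruder can strike immediately before and after a chosen record. Random participants achieve this only with probability of order $c^2/T^2$, which approximate DP may ignore. Cyffers and Bellet [11] gave upper bounds for a token that is seen only by the users it visits. To our knowledge, neither the $c/\sqrt\delta$ law nor a converse for randomly placed observers was known.

Our attack uses the fingerprinting statistic of [12, 13]. The new ingredient is an optional stopping argument that combines these tests across time scales.

**Notation.** We write $\mathsf{ball}(\rho)$ for the Euclidean ball of radius $\rho$ in $\mathbb R^d$ and $\mathsf{proj}_\rho$ for the projection onto it. Logarithms are natural. Unless stated otherwise, $C$ is a universal constant that may change from line to line. If $\delta=0$, then $T_*=T$.

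## II. Preliminaries

### A. Differential Privacy

Let $\mathsf E_\varepsilon(P\|Q)=\sup_A[P(A)-e^\varepsilon Q(A)]$. A mechanism is $(\varepsilon,\delta)$-DP if this divergence is at most $\delta$ between its output laws on any two datasets that differ in one record. The divergence is jointly convex and does not increase under post-processing.

Two Gaussians with covariance $\sigma^2\mathrm I$ and means at distance $r\sigma$ have divergence at most $\mathsf Q(\varepsilon/r-r/2)$, where $\mathsf Q$ is the Gaussian tail function [14]. Hence the divergence is at most

$$\exp\big(-\varepsilon^2/(8r^2)\big)\qquad\text{whenever } r^2\le\varepsilon. \tag{2}$$

### B. Shuffling

We use the following slightly weakened form of the theorem of Feldman, McMillan, and Talwar.

**Lemma 1** ([15, Theorem 3.8])**.** *Permute $N$ records uniformly and give the $j$th one to a randomizer that is $(\varepsilon_0,\delta_0)$-DP for every value of the previous outputs. If $\varepsilon_0\le\log\frac{N}{16\log(2/\delta_1)}$, then the sequence of outputs is $\big(\varepsilon_1,\ \delta_1+\frac32(e^{\varepsilon_1}+1)N\delta_0\big)$-DP, where*

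$$\varepsilon_1=8\sqrt{e^{\varepsilon_0}\log(4/\delta_1)/N}+8e^{\varepsilon_0}/N .$$

## III. Federated Learning with Curious Users

There are $n=mT$ users, each holding one record. A secret, uniformly random bijection assigns them to *slots* $1,\dots,n$. Round $t$ consists of the slots $(t-1)m+1,\dots,tm$. The batch size $m$ is given.

A *Markov protocol* draws a state $W_0$ from a fixed law. In round $t$, it sends $W_{t-1}$ to the users of that round and draws

$$W_t\sim\mathsf K_t\big(W_{t-1};\ \text{the records in round }t\big).$$

The kernels are public and use fresh randomness. They see the records but not the identities of their owners. The states lie in arbitrary standard Borel spaces, except that the published model $W_T$ lies in $\mathsf{ball}(\rho)$. Algorithm 1 of [1], with any step sizes and noise schedule, is a Markov protocol.

The *view* of a coalition $S$ consists of $W_T$ and, for each member, her round $t$ and the state $W_{t-1}$. A protocol is *$(\varepsilon,\delta)$-DP against $c$ users* if, for every $S$ of size $c$, the view is $(\varepsilon,\delta)$-DP in the records outside $S$. The case $c=0$ is the setting of [1].

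As in [1], we measure utility by $\mathbb E[F(W_T)]-\min_{\mathsf{ball}(\rho)}F$ in two scenarios.

- *Distributional risk:* the records are i.i.d., $F(w)=\mathbb E[\ell(w,X)]$, and we take the worst distribution.
- *Distribution-free risk:* $F(w)=\frac1n\sum_i\ell(w,x_i)$, and we take the worst dataset.

The *quadratic loss* is $\ell(w,x)=\frac12\|w-x\|^2$ with $w,x\in\mathsf{ball}(1)$.

### A. Warm-Up: A Running Sum

This subsection is only motivation. Let the state be a noisy running sum of the records, and suppose that $k$ rounds of noise are needed to mask one record. Two curious users can subtract their states, which cancels all the earlier noise. A given user falls between two members who are fewer than $k$ rounds apart with probability about $(ck/T)^2$. Setting this equal to $\delta$ gives $T/k=c/\sqrt\delta$. The final sum therefore carries $T_*$ times the variance needed to mask one record.

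This does not extend directly to general kernels. Conditioned on such a short gap, privacy may fail with constant probability, which is too weak for the usual tracing argument. A protocol might, for instance, discard most records and give large weight to the rest. The proof shows that this does not help. A record with large weight can be traced across a longer gap, and longer gaps are more likely to be observed.

### B. Arbitrary Kernels

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $n\ge C$, $2\le c<n$, $\varepsilon\ge0$, and $0\le\delta\le1/(100n)$, and put $\Lambda=\varepsilon+\log n$. For the quadratic loss, every Markov protocol that is $(\varepsilon,\delta)$-DP against $c$ users satisfies:*

*(a) Its distributional risk is at least*
$$\frac1C\min\Big\{1,\ \frac1n+\frac{dT_*}{n^2\Lambda}\Big\}.$$

*(b) If $d\ge C\Lambda\log n$, its distribution-free risk is at least*
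$$\frac1C\min\Big\{1,\ \frac{dT_*}{n^2\Lambda}\Big\}.$$

All proofs are in the Appendix. Both parts follow from one Bayesian bound. Fix $p\in(0,1]$ and draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, let the records be i.i.d. copies of

$$X=A\xi/\sqrt d, \tag{3}$$

where $A\sim\mathsf{Bernoulli}(p)$ and, independently, $\xi\in\{-1,1\}^d$ has independent coordinates and mean $\mu$.

**Lemma 2.** *Let $n\ge10$, and let $c,\varepsilon,\delta$ and the protocol be as in Theorem 1. Suppose that $p=1$ or $np\ge15T_*\log n$. For a universal $\kappa>0$, every function $\hat\mu$ of $W_T$ satisfies*

$$\frac1d\,\mathbb E\|\hat\mu-\mu\|^2\ge\max\left\{\frac1{2n},\ \kappa\min\Big\{1,\frac{dT_*}{(np)^2\Lambda}\Big\}\right\}.$$

### C. A Matching Protocol

The protocol below freezes the model during each of several phases and accumulates noisy gradients. Masking an accumulator at both ends comes from pan-privacy [9], and injecting noise along the path of a running sum appears in [11].

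**Algorithm 1** Federated learning with a masked accumulator

> **Input:** a partition of the rounds into consecutive phases, noise level $\sigma$, spacing $k\in\mathbb N\cup\{\infty\}$, smoothness $\beta$.
>
> Start from the state $(w,U)=(0,0)$. For $t=1,\dots,T$:
>
> 1. Set $\sigma_t^2=\sigma^2$ if $t$ is the first or last round of its phase, and $\sigma_t^2=\sigma^2/k$ otherwise.
> 2. Set $U\leftarrow U+\sum_{x\text{ in round }t}\nabla\ell(w,x)+\mathcal N(0,\sigma_t^2\mathrm I)$. The aggregator draws the noise.
> 3. If $t$ ends a phase of $T'$ rounds, set $w\leftarrow\mathsf{proj}_\rho\big(w-U/(\beta mT')\big)$ and $U\leftarrow0$.
>
> **Output:** $w$.

Our sharp results concern the *polynomial regime*. Here $\varepsilon\in(0,1]$ and $b\ge2$ are fixed, $n$ is sufficiently large in terms of them, and

$$T\ge n^{1/b},\qquad n^{-b}\le\delta\le\frac1{100n},\qquad 2\le c\le\frac n2 . \tag{4}$$

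**Theorem 2.** *Suppose that $\|\nabla\ell(w,x)\|\le L$ on $\mathsf{ball}(\rho)$. Let $n\ge6$, $c<n$, $\varepsilon\in(0,1]$, and $0<\delta\le1/(100n)$. Take $k=\infty$ if $c\le1$ and $k=\lceil T/(4T_*)\rceil$ otherwise. For any choice of phases, Algorithm 1 is $(\varepsilon,\delta)$-DP against $c$ users in each of the following cases:*

*(a) $\sigma^2=32L^2\log(2/\delta)/\varepsilon^2$.*

*(b) The regime (4) holds and $\sigma^2=C_bL^2/\log n$, for a suitable $C_b$ depending only on $b$.*

*If $k=1$, the guarantee holds even when all states are published.*

## IV. Privacy-Utility Trade-off

The accuracy of Algorithm 1 follows from the standard analysis of gradient descent with growing batches.

**Lemma 3.** *Let each $\ell(\cdot,x)$ be $\lambda$-strongly convex, $\beta$-smooth, and $L$-Lipschitz on $\mathsf{ball}(\rho)$. The phases can be chosen so that both risks of Algorithm 1 are at most*

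$$C'\Big(\frac1n+e^{-\lambda T/\beta}+\frac{d\sigma^2(2+T/k)}{n^2}\Big),$$

*where $C'$ depends only on $\lambda,\beta,L,\rho$.*

### A. Distributional Risk

Since $T/k\le4T_*$, Theorems 1 and 2 and Lemma 3 give the following.

**Corollary 1.** *In the regime (4), the smallest distributional risk for the quadratic loss, among Markov protocols that are $(\varepsilon,\delta)$-DP against $c$ users, is*

$$\Theta\left(\min\Big\{1,\ \frac1n+\frac{dT_*}{n^2\log n}\Big\}\right).$$

*The constants depend only on $b$. The upper bound holds for every loss in Lemma 3, with a constant that also depends on $\lambda,\beta,L,\rho$.*

For $c\le1$ and the same $\varepsilon,\delta,T$, Theorem 2(a) gives risk $O(1/n+d\log n/n^2)$. A second curious user therefore multiplies the privacy term by $\Omega(T_*/\log^2n)$, where $T_*\ge\min\{T,\sqrt n\}$.

We can now compare with [1]. With constant per-user noise level $\sigma_0$, the value of $\delta$ in [1, Theorem 2] is at least $1/T$ times the $\mathsf E_\varepsilon$-divergence between unit Gaussians at distance $2L/(\sqrt m\sigma_0)$. For fixed $\varepsilon$, making it at most $1/(100n)$ requires $\sigma_0^2=\Omega(L^2/m)$. The noise term in the convergence rate is then of order at least $d\sigma_0^2/n=\Omega(L^2dT/n^2)$. (The bounds in [1] omit the factor $d$, which comes from the second moment of the noise vector.)

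If $\delta\le c^2/T^2$, no Markov protocol that withstands $c\ge2$ users improves this term by more than a logarithmic factor, unless the risk is of constant order anyway. For larger $\delta$ in the regime (4), the optimal privacy term is smaller than $dT/n^2$ by a factor of order $(T\sqrt\delta/c)\log n$.

### B. Distribution-free Risk

For the quadratic loss, Algorithm 1 with one phase and $\beta=1$ outputs the projection of the empirical mean plus noise. Its risk is at most $d\sigma^2(2+T/k)/(2n^2)$, with no sampling term. Together with Theorems 1(b) and 2(b), this gives the following.

**Corollary 2.** *In the regime (4), if $d\ge C\log^2n$, the smallest distribution-free risk for the quadratic loss, among Markov protocols that are $(\varepsilon,\delta)$-DP against $c$ users, is*

$$\Theta\left(\min\Big\{1,\ \frac{dT_*}{n^2\log n}\Big\}\right).$$

**Remark 1.** The Markov assumption is essential. Suppose that the aggregator in Algorithm 1 keeps $U$ secret and sends only $w$. Every view is then a function of the assignment and the noisy sums of whole phases. By (2), $k=\infty$ and the noise level of Theorem 2(a) protect against coalitions of any size. Theorem 1 thus shows that a trusted aggregator needs secret memory to attain the central rate in this model.

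## V. Conclusion

We determined the optimal accuracy of one-pass Markov protocols whose participants are curious. In the polynomial regime, $c\ge2$ randomly placed users force a privacy cost proportional to $\min\{T,c/\sqrt\delta\}$, while a single user does not. We have not determined the sharp rate for vanishing $\varepsilon$, or the distribution-free rate in dimension below $\log^2n$. Protocols that use identities or revisit users are also not covered.

## Appendix

### Proof of Lemma 2

Clipping only reduces the error, so we assume $\hat\mu\in[-1,1]^d$. We also assume $\delta\ge n^{-3}$, since raising a smaller $\delta$ to $n^{-3}$ preserves the hypotheses and leaves $T_*=T$.

Let $v=\mathbb E\|\hat\mu-\mu\|^2$. Even if all $n$ vectors $\xi$ were revealed, the Bayes risk per coordinate would be $2/(3(n+2))$, by the Beta-Bernoulli formula. Hence

$$v\ge d/(2n). \tag{5}$$

For the remaining bound we may assume $v\le d/12$.

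Index the records by slots, write $X_l=A_l\xi_l/\sqrt d$, and put $Z_l=A_l(\xi_l-\mu)$. The records are i.i.d. given $\mu$ and the kernels ignore identities. Therefore $(\mu,(X_l),(W_t))$ is independent of the assignment of users to slots.

*Step 1: Accuracy forces correlation.* This is the fingerprinting identity of [13]. Let $\phi_r(\mu)=\mathbb E[\hat\mu_r\mid\mu]$, which is a polynomial in $\mu$. The derivative in $\mu_r$ of the log-likelihood of the records is $\sum_lZ_{l,r}/(1-\mu_r^2)$. Thus

$$\sum_l\mathbb E[\hat\mu_rZ_{l,r}\mid\mu]=(1-\mu_r^2)\,\partial_r\phi_r(\mu).$$

Integrating by parts and summing over $r$ gives

$$\sum_l\mathbb E\langle\hat\mu,Z_l\rangle=2\,\mathbb E\langle\mu,\hat\mu\rangle\ge\mathbb E\|\mu\|^2-v\ge\frac d4 . \tag{6}$$

*Step 2: The tracing test.* Let $\mathcal F_t$ be generated by $\mu$, the states $W_0,\dots,W_t$, and the records of rounds $1,\dots,t$. Let $\mathcal F_{-1}$ be generated by $\mu$ alone. Define $M_t=\mathbb E[\hat\mu\mid\mathcal F_t]$. By the Markov property, $M_t$ is a fixed function of $(\mu,W_t)$ for each $t\ge0$. Orthogonality of the increments gives

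$$\sum_{t=0}^T\mathbb E\|M_t-M_{t-1}\|^2=\mathbb E\|\hat\mu-M_{-1}\|^2\le v. \tag{7}$$

Put $z^2=2\varepsilon+2\log(n^2/\delta)$, so that $1\le z^2\le10\Lambda$. Say that a pair of times $s<t$ *traces* slot $l$ if

$$\langle M_t-M_s,Z_l\rangle>z\|M_t-M_s\|. \tag{8}$$

Fix a coalition of size $c$ and a target user outside it. Call a time *observed* if it is $-1$, or $T$, or $t-1$ for the round $t$ of a member. We claim that

$$\Pr(\text{some observed pair traces the target's slot})\le2p\delta. \tag{9}$$

If the target has $A=0$, then (8) is false. So condition on $A=1$. For fixed $\mu$ and a fixed target vector $\xi$, the event in (9) is a test on the view. Apply the same test to a run in which the target's record is replaced by an independent copy.

In that run, $\xi$ is independent of the view given $\mu$. By Hoeffding's inequality, each of the at most $n^2$ observed pairs passes the test with probability at most $e^{-z^2/2}$. Now apply DP to each realization of the two neighboring datasets and average. The conditional probability in the original run is at most $e^\varepsilon n^2e^{-z^2/2}+\delta=2\delta$, which proves (9).

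*Step 3: One window at each scale.* Put $k_j=2^j\lceil T/T_*\rceil$, and let $J\ge0$ be the least integer with $2^J\ge\sqrt{T_*}$. Then

$$\frac{2^j}{T_*}\le\frac{k_j}T\le\frac{2^{j+1}}{T_*},\qquad 2^J<2\sqrt{T_*}. \tag{10}$$

Divide the rounds into consecutive *groups* of $k_0$ rounds, with the last group absorbing the remainder. Call a group that starts at round $a+1$ *interior* if $k_J\le a\le T-2k_J$. Interior groups have exactly $k_0$ rounds. The other groups contain at most a fraction $3k_J/T\le12/\sqrt{T_*}$ of the slots.

For an interior group and $0\le j\le J$, consider the pairs $(s,t)$ with

$$a-k_j\le s<a,\qquad a+k_j\le t<a+2k_j. \tag{11}$$

Among them, let $(s_j,t_j)$ minimize the probability of tracing a uniformly random slot of the group. These pairs are deterministic and depend on the group. For every group, also set $(s_{J+1},t_{J+1})=(-1,T)$. For an interior group, we have $a+k_0\le t_0<t_1<\dots<t_{J+1}$.

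Let $E_{l,j}$ be the event that the $j$th pair of the group containing $l$ traces $l$, and let $E_{l,-1}=\{A_l=1\}$. Write $\sum'_l$ for a sum over the slots of interior groups. We claim that

$$q_j:=\frac1n\sum\nolimits'_l\Pr(E_{l,j})\le Cp\,4^{-j},\qquad -1\le j\le J. \tag{12}$$

This is clear for $j=-1$. For $j\ge0$, condition on the target lying in a given interior group. A pair satisfying (11) is observed if the coalition has a member in each of the sets of rounds $(a-k_j,a]$ and $(a+k_j,a+2k_j]$. These sets are disjoint, avoid the group, and contain $k_jm$ slots each.

Let $h=\lfloor c/2\rfloor\ge c/3$. The first $h$ members hit the first set with probability at least

$$1-e^{-hk_j/T}\ge\tfrac16\min\{1,ck_j/T\}.$$

Given their slots, either the second set is already hit, or the next $h$ members hit it with at least this probability.

By symmetry, the target's slot is uniform in its group and independent of the coalition's slots outside the group. The assignment is also independent of the events (8). So, given that both sets are hit, the target is traced with probability at least the minimum that defines $(s_j,t_j)$. Averaging over the groups and using (9), we obtain

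$$\tfrac1{36}\min\{1,ck_j/T\}^2\,q_j\le2p\delta .$$

By (1) and (10), we have $\delta\le1/T_*\le4\cdot4^{-j}$ and $\delta T^2/(ck_j)^2\le4^{-j}$. This proves (12). Since $(-1,T)$ is always observed, (9) also gives

$$\frac1n\sum_l\Pr(E_{l,J+1})\le2p\delta. \tag{13}$$

*Step 4: Optional stopping.* Fix a slot $l$ in a group that starts at round $a+1$, and put $Y_t=\langle M_t-M_a,Z_l\rangle$. From the round of $l$ onward, $Z_l$ is $\mathcal F_t$-measurable, so $Y_t$ is a martingale. It is bounded by $4d$. Since $\mathbb E[Z_l\mid\mathcal F_a]=0$, we have $\mathbb EY_T=\mathbb E\langle\hat\mu,Z_l\rangle$.

Define $D_j=M_{t_j}-M_{s_j}$ and

$$R_{l,j}=zA_l\|D_j\|+|\langle M_a-M_{s_j},Z_l\rangle| .$$

Outside $E_{l,j}$, we have $Y_{t_j}\le R_{l,j}$.

Suppose that the group is interior. Stop at the first $t_j$ for which $E_{l,j}$ does not occur, and at $T$ if there is none. This is a stopping time because $E_{l,j}\in\mathcal F_{t_j}$. Stopping at $t_j$ with $j\ge1$ requires $E_{l,j-1}$, and $R_{l,0}$ vanishes outside $E_{l,-1}$. Hence

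$$\mathbb E\langle\hat\mu,Z_l\rangle\le\sum_{j=0}^{J+1}\mathbb E\big[R_{l,j}\mathbf 1_{E_{l,j-1}}\big]+4d\Pr(E_{l,J+1}). \tag{14}$$

For the other groups, we use only the last pair:

$$\mathbb E\langle\hat\mu,Z_l\rangle\le\mathbb E[R_{l,J+1}A_l]+4d\Pr(E_{l,J+1}). \tag{15}$$

*Step 5: Second moments.* Let $G$ be the set of slots of a group, and let $\bar A$ be the average of $A_l$ over $G$. Since $|G|\ge n/T_*$, the hypothesis on $p$ and the Chernoff bound give $\Pr(\bar A>2p)\le n^{-5}$. (This probability is zero if $p=1$.) Using $\|D_j\|^2\le4d$, $p\ge1/n$, and (5), we obtain

$$\mathbb E[\bar A\|D_j\|^2]\le2p\,\mathbb E\|D_j\|^2+4dn^{-5}\le2p\,\mathbb E\|D_j\|^2+pv/n.$$

Given $\mathcal F_a$, the vector $Z_l$ is centered with covariance at most $p\mathrm I$. Therefore

$$\mathbb E\langle M_a-M_{s_j},Z_l\rangle^2\le p\,\mathbb E\|M_a-M_{s_j}\|^2\le p\,\mathbb E\|D_j\|^2.$$

Together these give

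$$\frac1{|G|}\sum_{l\in G}\mathbb ER_{l,j}^2\le6z^2p\big(\mathbb E\|D_j\|^2+v/n\big). \tag{16}$$

For $j=J+1$, the right side is at most $12z^2pv$ by (7). For $j\le J$, each round lies in the window $(s_j,t_j]$ of at most $3k_j/k_0$ interior groups, and each such group holds a fraction $k_0/T$ of the slots. So (7), (10), and (16) give

$$\frac1n\sum\nolimits'_l\mathbb ER_{l,j}^2\le6z^2pv\Big(\frac{3k_j}T+\frac1n\Big)\le\frac{Cz^2pv\,2^j}{T_*}. \tag{17}$$

*Step 6: Summing the scales.* Average (14) and (15) over the slots and apply the Cauchy-Schwarz inequality. By (12), (13), (16), and (17),

$$\begin{aligned}\frac1n\sum_l\mathbb E\langle\hat\mu,Z_l\rangle&\le Czp\sqrt v\left[\sum_{j=0}^J\frac{2^{j/2}}{\sqrt{T_*}}\,2^{-j}+2^{-J}+\frac{12}{\sqrt{T_*}}\right]+8dp\delta\\&\le Czp\sqrt{v/T_*}+8dp\delta .\end{aligned}$$

The three terms in brackets come from the scales $j\le J$, the last pair of the interior groups, and the other groups, respectively.

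Now compare with (6). Since $8dnp\delta\le0.08d$, we get $d/6\le Cznp\sqrt{v/T_*}$. As $z^2\le10\Lambda$, it follows that $v/d\ge dT_*/(C(np)^2\Lambda)$. ∎

### Proof of Theorem 1

(a) Take $p=1$ in (3) and $\hat\mu=\sqrt d\,W_T$. The excess risk equals $\frac12\|W_T-\mu/\sqrt d\|^2$. The worst-case risk is at least the average over $\mu$, so Lemma 2 gives the claim.

(b) Let $\alpha$ be the distribution-free risk. Then $\mathbb E\|W_T-\bar x\|^2\le2\alpha$ on every dataset with mean $\bar x$. Put

$$N=\min\{n,\ \kappa dT_*/(4\Lambda)\},\qquad p=N/n,\qquad\hat\mu=\sqrt d\,W_T/p.$$

If the constant in the theorem is large enough, then $N\ge4/\kappa$, and either $p=1$ or $N\ge15T_*\log n$. Under (3), we have $\mathbb E\|\sqrt d\,\bar X/p-\mu\|^2\le d/N$. Lemma 2 therefore gives

$$\kappa\min\Big\{1,\frac{dT_*}{N^2\Lambda}\Big\}\le\frac{4\alpha}{p^2}+\frac2N .$$

By the choice of $N$, the term $2/N$ is at most half of the left side. Hence

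$$\alpha\ge\frac\kappa{8n^2}\min\{N^2,\ dT_*/\Lambda\}.$$

Either $N=n$ or $N^2\ge N=\kappa dT_*/(4\Lambda)$, and both cases give the claim. ∎

### Proof of Theorem 2

Fix a coalition and a target outside it. Every conditioning below is on randomness that is independent of the data, so joint convexity lets us average the conditional guarantees.

Cut the time axis at all phase boundaries, including $0$ and $T$, and at all times observed by members. Call a resulting interval *bad* if it has fewer than $k$ rounds and neither endpoint is a phase boundary. Subdivide each interval of at least $k$ rounds into pieces with lengths in $[k,2k)$. These pieces, together with the shorter intervals that are not bad, are the *good blocks*.

We enlarge the view to include the states at all endpoints of good blocks and bad intervals. If $k=1$, this includes every state.

During a good block, $w$ is constant and the total noise variance is at least $\sigma^2$. The final state of the block is a function of its initial state and its noisy gradient sum. The block is thus a post-processed Gaussian mechanism with sensitivity $2L$ in each record.

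If $c\le1$, there are no bad intervals. Otherwise, suppose that the target is in round $u$ and lies in a bad interval. Then one member is in rounds $u-k+2,\dots,u$ and another is in rounds $u+1,\dots,u+k-1$. This has probability at most

$$\frac{c(c-1)(k-1)^2m^2}{(n-1)(n-2)}\le\frac{2c^2(k-1)^2}{T^2}\le\frac\delta8 . \tag{18}$$

The last step holds because $k=1$ when $T_*=T$, and $k-1<T\sqrt\delta/(4c)$ otherwise.

(a) Condition on the whole assignment. If the target lies in a good block, then (2) and post-processing show that the enlarged view is $(\varepsilon,\delta/2)$-DP. Adding (18) proves the claim.

(b) Condition on the coalition's slots, and call the other $n-c\ge n/2$ slots *free*. By (18) and Markov's inequality, at least half of the free slots lie in good blocks, except with probability $\delta/4$. Assume this, and also condition on the target lying in a good block. The excluded events have total probability at most $3\delta/8$.

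Since $k\le T/T_*$, each good block now contains the target with probability at most $2km/(n/4)\le8/T_*$. Let $N=\lfloor T_*/8\rfloor$. A distribution whose masses are all at most $1/N$ is a mixture of uniform distributions on sets of size $N$ [16]. We may therefore generate the rest of the assignment as follows.

1. Choose $N$ good blocks according to this mixture.
2. Mark a uniformly random free slot in each chosen block.
3. Put the target in a uniformly random marked slot, and assign the other users uniformly to the remaining free slots.

Condition on the marked slots and on the occupants of all unmarked slots. The remaining $N$ users, who include the target, are uniformly permuted among the marked slots.

The enlarged view is now the output of $N$ adaptive randomizers. The $j$th one continues the protocol to the end of the $j$th marked block, and the last one continues to time $T$. Each uses its input record only through one Gaussian mechanism with sensitivity $2L$ and variance at least $\sigma^2$.

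Take $\varepsilon_0=\frac12\log N$, $\delta_0=\delta/(24N)$, and $\delta_1=\delta/4$. Since $\varepsilon_0\le8\log(1/\delta_0)$, (2) shows that each randomizer is $(\varepsilon_0,\delta_0)$-DP whenever

$$\sigma^2\ge32L^2\log(1/\delta_0)/\varepsilon_0^2 .$$

Under (4), we have $n^{1/b}\le T_*\le n$ and $\delta\ge n^{-b}$, so the right side is at most $C_bL^2/\log n$. For large $n$, the hypothesis of Lemma 1 holds and $\varepsilon_1\le\varepsilon\le1$. Lemma 1 then gives the conditional guarantee $(\varepsilon,\delta/2)$. Adding $3\delta/8$ completes the proof. ∎

### Proof of Lemma 3

Put $\gamma=\lambda/(2\beta)$, $q=1-2\gamma$, and $P=\lceil T/2\rceil$. Index the phases backward by $i=0,\dots,P-1$, so that phase $0$ is the last. Give phase $i$ a length of $\lceil\frac\gamma4(1-\gamma)^iT\rceil$ rounds. These lengths sum to $1$ if $T=1$, and to at most $T/4+P\le T$ otherwise. Add any unused rounds to phase $0$, and call the resulting lengths $T_i$.

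Let $w^*$ minimize $F$ on $\mathsf{ball}(\rho)$ and put $y^*=w^*-\nabla F(w^*)/\beta$, so that $\mathsf{proj}_\rho(y^*)=w^*$. Let $y_i$ be the point that is projected at the end of phase $i$. Write $w_i=\mathsf{proj}_\rho(y_i)$ and $w_P=0$.

Each map $w\mapsto w-\nabla\ell(w,x)/\beta$ is $q$-Lipschitz on the ball, and so is any average of such maps. Hence

$$\|w_i-w^*\|\le\|y_i-y^*\|\le q\|w_{i+1}-w^*\|+\|e_i\|/\beta,$$

where

$$e_i=\frac1{mT_i}\Big(\sum_{x\text{ in phase }i}\big[\nabla\ell(w^*,x)-\nabla F(w^*)\big]+\text{the noise of phase }i\Big).$$

The gradients here are evaluated at the fixed point $w^*$. So, for both i.i.d. sampling and sampling without replacement,

$$\mathbb E\|e_i\|^2\le\frac{L^2}{mT_i}+\frac{d\sigma^2(2+T/k)}{(mT_i)^2}\le\frac{16\,\Gamma^2}{\gamma^2(1-\gamma)^{2i}},\qquad\Gamma^2:=\frac{L^2}n+\frac{d\sigma^2(2+T/k)}{n^2}.$$

Since $q\le(1-\gamma)^2$, unrolling the recursion and applying Minkowski's inequality gives

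$$\big(\mathbb E\|y_0-y^*\|^2\big)^{1/2}\le q^P\rho+\frac{4\Gamma}{\beta\gamma^2}.$$

Finally, let $u=w_0-w^*$. The projection satisfies $\langle y_0-w_0,u\rangle\ge0$. By smoothness,

$$F(w_0)-F(w^*)\le\beta\langle w^*-y^*,u\rangle+\tfrac\beta2\|u\|^2\le\beta\langle y_0-y^*,u\rangle-\tfrac\beta2\|u\|^2\le\tfrac\beta2\|y_0-y^*\|^2.$$

Taking expectations and using $q^{2P}\le e^{-\lambda T/\beta}$ proves the lemma. ∎
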